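# A Short Convergence Proof for Local-Dominance Plurality Voting with a Truthful Start and Common $\ell_1$ Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meir, Lev and Rosenschein studied Plurality elections, with lexicographic tie-breaking, in which voters abandon locally dominated ballots. Their main theorem concerns $n$ voters and $m$ candidates. If the voters share one $\ell_1$ uncertainty radius, start truthfully and move one at a time, then they reach an equilibrium within $n(m-1)$ steps.

We give a self-contained proof from a single invariant: every candidate whom a voter prefers to her current ballot is, in her own view, too far behind to win. Under the same assumptions, the argument also bounds the number of steps by $\hat n\ln m+m-1$, where $\hat n$ counts all ballots, including non-strategic ones. Both bounds carry over to the $\ell_\infty$ distance. For the multiplicative distance we show that convergence can fail.

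*Keywords:* Iterative voting, Plurality, Local dominance, Voting equilibrium

## 1. Introduction

A voter whose favorite is far behind in the polls may settle for a candidate with better prospects. Her switch changes the polls, and so it may prompt others to switch. A theory of strategic voting should tell us whether this process ends.

Meir, Lev and Rosenschein (2014), henceforth MLR, answered this question for voters who trust the poll only up to an error of $r$ votes. Such a voter switches when another ballot is never worse, and sometimes better, within that margin. MLR proved that if all voters have the same $r$, start truthfully and move one at a time, then Plurality voting stabilizes within $n(m-1)$ steps.

**Voters' points of view.** One would like to argue that the set of viable candidates keeps shrinking. The complication is that each voter subtracts her own ballot from the poll, so voters disagree about who is viable.

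**Example 1.** Candidates $A,B,C$ have $7,6,4$ votes, ties are broken alphabetically, and $r=2$. A supporter of $B$ sees the other ballots as $(7,5,4)$. Even with two unexpected votes and her own, $C$ would lose a tie to $A$. A supporter of $A$ sees $(6,6,4)$, and the same three votes would elect $C$.

**Our contribution.** We measure everything from each voter's own point of view. Call a voter *resigned* if all the candidates she prefers to her ballot are too far behind in her view. Truthful voters are resigned vacuously. We show that if everyone is resigned, then a step takes the mover down her ranking and leaves everyone resigned. This proves the theorem, without any reference to earlier steps of the run.

The full proof is in Sections 4.1 and 4.2, and it uses no outside result. Section 4.3 adds a second bound on the number of steps, the extension to $\ell_\infty$, and a cycle for the multiplicative distance.

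## 2. Literature Review

We review the closest convergence proofs and indicate what we take from each. Statement numbers refer to the arXiv versions.

### 2.1. Complete information

The case $r=0$ is due to Meir et al. (2010). The extended version (Meir et al., 2016) encodes tie-breaking by fractional scores, as we do. The proof of its Theorem 5 maintains a high score that survives the removal of any one ballot, and the second half of our Lemma 2 is similar in spirit.

Reyhani and Wilson (2012) improved the bounds for $r=0$. To our recollection, their bound for a truthful start has order $m+n\log m$, so we claim no novelty for the counting behind Corollary 4.

### 2.2. Voting under uncertainty

Dominance over a set of possible states appears in Conitzer et al. (2011) and in Reijngoud and Endriss (2012). MLR take this set to be a ball around the poll. The result we reprove is their Theorem 4.

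Their proof uses one lemma about where a voter moves (their Lemma 2) and another that describes possible winners by a threshold (their Lemma 3). It then establishes four properties by simultaneous induction over the history of play. The version in their appendix has five. The threshold, the move to the favorite viable candidate, the search for a pivotal state along a path, and the counting of downward moves are all their ideas. We prove what we need of them.

Meir (2015, Proposition 6) gives a non-atomic analogue, again with four properties. The last of these says that a ballot is either the voter's favorite possible winner or not a possible winner at all. It is the closest precursor of our invariant, but in that model the disagreement of Example 1 does not arise.

Meir (2015) also proves convergence from arbitrary states for candidate-wise distances, a class that excludes $\ell_1$. Lev et al. (2019, Theorem 13) prove convergence when the pairs of candidates between whom a voter may be pivotal form a clique, under an additional "sharp pivot" assumption. Both arguments exclude cycles, and neither gives the bound $n(m-1)$. Later work treats other settings, such as multiple issues (Kavner et al., 2023) and simultaneous responses to trembles (Weigel et al., 2026).

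## 3. The Formal Model

**Basic notations.** The model is that of MLR. There is a set $M$ of $m$ candidates, and there are $n$ strategic voters. Voter $i$ has a strict ranking $\succ_i$ of $M$ and casts a ballot $a_i\in M$. She is *truthful* if $a_i$ is her top choice. There may also be any number of fixed, non-strategic ballots.

A *state* $x$ gives each candidate a nonnegative integer number of votes. To break ties, fix distinct numbers $\epsilon_c\in[0,1)$, larger for lexicographically earlier candidates. The *score* $x(c)$ is the number of votes for $c$ plus $\epsilon_c$, so two candidates never have the same score. We write $\max x$ for the highest score and $f(x)$ for the candidate who has it.

Let $x+c$ be the state $x$ with one more vote for $c$. That vote can help only $c$, so

$$f(x+c)\in\{c,\,f(x)\}. \tag{1}$$

The state formed by all current ballots is $s$, and $s_{-i}$ is $s$ without the ballot of $i$.

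### 3.1. Local dominance

Fix an integer $r\ge0$. Let $S_i$ be the $\ell_1$ ball of radius $r$ around $s_{-i}$. It consists of the states obtained from $s_{-i}$ by adding or removing at most $r$ votes in total.

**Definition 1.** For voter $i$, ballot $b$ *beats* ballot $a$ if $f(x+b)\succ_i f(x+a)$ for some $x\in S_i$. Ballot $b$ *dominates* $a$ if $b$ beats $a$ and $a$ does not beat $b$.

### 3.2. Strategic voting and equilibria

**Definition 2.** A voter *of type $r$* has a step whenever her ballot $a$ is dominated. In the step, written $a\to b$, she switches to her favorite $b$ among the candidates that dominate $a$. A *voting equilibrium* is a profile of ballots in which no voter has a step.

Voters move one at a time. When several have a step, an arbitrary *singleton scheduler* picks one of them.

## 4. Convergence with Strategic Voters

**Definition 3.** Candidate $c$ is *hopeless* for voter $i$ if

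$$s_{-i}(c)+r+1<\max s_{-i}.$$

Voter $i$ is *resigned* if every candidate she prefers to $a_i$ is hopeless for her.

A hopeless candidate wins in no state of $S_i$, however $i$ votes, because $r$ changes and one ballot reduce a gap by at most $r+1$. In Example 1, $C$ is hopeless for the supporters of $B$ and $C$, but not for those of $A$.

### 4.1. Strategic responses and hopeless candidates

We first look at a step from the side of the voter who makes it.

**Lemma 1.** *Suppose that a resigned voter $j$ makes a step $a\to b$. Then $a$ is hopeless for her, $b$ is her favorite among the candidates that are not hopeless for her, and $a\succ_j b$.*

*Proof.* We drop the subscript from $\succ_j$. Let $c$ be her favorite non-hopeless candidate, which exists because $f(s_{-j})$ is not hopeless. Since $j$ is resigned and hopeless candidates never win,

$$a\succeq c\succeq f(z+d)\qquad\text{for all } z\in S_j,\ d\in M. \tag{2}$$

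Choose $x\in S_j$ with $f(x+b)\succ f(x+a)$. By (2), $f(x+a)\ne a$. So (1) gives first $f(x+a)=f(x)$ and then $f(x+b)=b$. Hence $c\succeq b\succ f(x)$.

Walk from $x$ to $s_{-j}$ by undoing one change at a time, and then add $r$ votes to $c$, one at a time. The walk stays in $S_j$. In its last state a ballot for $c$ elects $c$, because $c$ is not hopeless. Let $y$ be the first state of the walk with $f(y+c)=c$. Then $f(y)\ne c$. We have just seen this if $y=x$. If $c$ won a later $y$ unaided, then one ballot would elect $c$ in the preceding state, which differs from $y$ by a single vote.

By (1), no other ballot elects $c$ at $y$. So by (2), $c$ beats every other ballot. Since $a$ does not beat $b$, we get $a\ne c$. Thus $a\succ c$, and $a$ is hopeless by the choice of $c$.

It follows that $f(z+a)=f(z)$ for every $z\in S_j$. The outcome $f(z+c)$ is either this same candidate or $c$, so by (2) it is never worse. Therefore $c$ dominates $a$, and Definition 2 gives $b\succeq c$. Hence $b=c$. ∎

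Next we look at the step from the side of the other voters. Only scores are involved.

**Lemma 2.** *Suppose that $j$ moves her ballot from a candidate $a$ that is hopeless for her to a candidate $b$ that is not. If $i\neq j$ and a candidate $d\ne a_i$ is hopeless for $i$, then $d$ remains hopeless for $i$.*

*Proof.* Put $t=s_{-j}$, so that the state changes from $s=t+a$ to $s'=t+b$. By assumption,

$$t(a)+r+1<\max t\le t(b)+r+1. \tag{3}$$

Thus $s(a)=t(a)+1$ is smaller than both $\max t$ and $s'(b)$. In particular, $\max s_{-i}\le\max s=\max t$.

*Candidate $d$ gains no vote.* Indeed $d\ne b$, because

$$t(d)\le s(d)=s_{-i}(d)<\max t-r-1\le t(b).$$

*The top score seen by $i$ does not fall.* Only $a$ loses a vote, so it suffices to find a score above $s(a)$ in $s'_{-i}$. If $a_i\ne b$, take $s'_{-i}(b)=s'(b)$. If $a_i=b$, then $s'_{-i}=t$, and we take $\max t$. ∎

### 4.2. Existence of equilibrium and convergence from the truthful state

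**Theorem 3** (MLR). *Let all strategic voters have the same type $r$, under the $\ell_1$ distance. From the truthful profile, and for every singleton scheduler, they reach a voting equilibrium within $n(m-1)$ steps. In particular, a voting equilibrium exists.*

*Proof.* Truthful voters are resigned. If everyone is resigned before a step of $j$, then everyone is resigned after it. For $j$ this follows from Lemma 1, since her step does not change $s_{-j}$. For the others it follows from Lemma 2, whose hypothesis Lemma 1 supplies.

So Lemma 1 applies to every step, and every step takes its voter strictly down her ranking. No voter can do this more than $m-1$ times. ∎

### 4.3. Other bounds and distances

The three statements below are not needed for Theorem 3, and their proofs are in Appendix A. The first uses (3) to show that most deserted candidates have few votes to lose.

**Corollary 4.** *Under the assumptions of Theorem 3, there are at most $\hat n\ln m+m-1$ steps, where $\hat n$ is the total number of strategic and fixed ballots.*

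MLR's appendix extends their theorem to distances that satisfy their two lemmas. Besides $\ell_1$, their threshold lemma lists two such distances. Under $\ell_\infty$, each candidate's vote count may differ from its count in $s_{-i}$ by at most $r$. Under the *multiplicative* distance, each of these two counts must be at most $1+r$ times the other.

**Proposition 5.** *Theorem 3 and Corollary 4 also hold with $\ell_\infty$ in place of $\ell_1$.*

**Proposition 6.** *Under the multiplicative distance with $r=1$ and lexicographic tie-breaking, there is an election with four candidates, two strategic voters and one fixed ballot in which single-voter steps cycle through the truthful profile.*

## 5. Discussion

### 5.1. Comparison with the original argument

MLR's induction tracks the deserted candidates, the direction of moves, the winning score and the set of possible winners. These claims depend on one another, and two of them are checked by going back to the mover's previous step. Being resigned is a property of the current profile alone, and it replaces all four.

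The invariant also saves a pivotality argument. MLR's lemma about a voter's destination assumes that her current candidate cannot win, and that assumption needs its own argument inside the induction. In Lemma 1, the single state $y$ shows both that she leaves a hopeless candidate and where she goes.

Finally, we never translate between a common set of viable candidates and each voter's own set. As Example 1 shows, the two can differ for supporters of the winner. Our lemmas apply to these voters just as they do to everyone else.

### 5.2. Conclusion and future work

With a truthful start and a common $\ell_1$ or $\ell_\infty$ radius, convergence reduces to checking one step. The truthful start serves only to make everyone resigned, so any profile of resigned voters would do. The common radius is used only in Lemma 2.

We have not treated unequal radii, simultaneous moves, the other $\ell_p$ norms or the Earth Mover distance. It would be interesting to know which of these admit an equally short argument.

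## Appendix A. Proofs

**Proof of Corollary 4.** Say that $c$ is *out* if $s(c)+r+1<\max s$. Every step $a\to b$ satisfies (3), and $\max s'\ge\max t=\max s$. So the top score never falls, $b$ is not out before the step, and $a$ is out after it. Hence a candidate who is out gains no votes and stays out, and a candidate who is never out is never deserted.

List first the candidates who are never out. The final winner is one of them. Then list the others by the first moment at which they are out, latest first. Order those with the same moment by decreasing score at that moment.

Suppose that the candidate $c$ in position $k\ge2$ goes out. At the first such moment, all $k-1$ earlier candidates have higher scores, so $c$ has at most $\hat n/k$ votes. Up to then $c$ was deserted at most once, in the step that put it out. Afterwards it is deserted at most $\hat n/k$ times. The number of steps is therefore at most

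$$\sum_{k=2}^m\left(\frac{\hat n}{k}+1\right)\le\hat n\ln m+m-1.\qquad∎$$

**Proof of Proposition 5.** Replace $r$ by $2r$ in Definition 3 and in the proofs of Lemma 2 and Corollary 4. Within the $\ell_\infty$ ball a gap changes by at most $2r$, so hopeless candidates still never win.

In Lemma 1, change only the second half of the walk. Starting from $s_{-j}$, add $r$ votes to $c$ and remove $r$ votes from every other candidate, stopping at zero. Done one vote at a time, this stays in $S_j$. In the last state, a ballot for $c$ puts it ahead of every rival with no votes. It also puts $c$ ahead of every other rival, since $s_{-j}(c)+r+1\ge\max s_{-j}-r$. The rest of the argument is unchanged. ∎

**Proof of Proposition 6.** The candidates are $A,B,C,D$, in tie-breaking order. The fixed ballot is for $D$, and the rankings are

$$C\succ_1A\succ_1B\succ_1D,\qquad B\succ_2C\succ_2D\succ_2A.$$

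With $r=1$, a count of $0$ stays $0$, a count of $1$ may be $1$ or $2$, and a count of $2$ may be $1$, $2$, $3$ or $4$.

The table starts from the truthful ballots $(C,B)$. In each row the mover considers four states. In rows 1, 2 and 4, the two candidates holding the other ballots have counts $(1,1),(2,1),(1,2),(2,2)$, in this order. In row 3, $D$ has $1,2,3,4$ votes.

| Mover | Step | Other ballots | Winners with old ballot | Winners with new ballot |
|---|---|---|---|---|
| 1 | $C\to A$ | $B,D$ | $B,B,D,B$ | $A,B,D,B$ |
| 2 | $B\to D$ | $A,D$ | $A,A,D,A$ | $D,A,D,D$ |
| 1 | $A\to C$ | $D,D$ | $A,D,D,D$ | $C,D,D,D$ |
| 2 | $D\to B$ | $C,D$ | $D,C,D,D$ | $B,C,D,C$ |

In every row the new ballot dominates the old one. In rows 1, 3 and 4, it is the mover's favorite among all candidates other than her old ballot. In row 2 she would prefer $C$, but $C$ yields the same winners as $B$ and so does not dominate it. Thus all four moves obey Definition 2, and they return to $(C,B)$. ∎

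This identifies an exception to MLR's threshold lemma. Under the multiplicative distance, rounding interacts with tie-breaking, so the leader and its score do not determine a threshold. For example, with $r=1$ a voter may elect $C$ when the other counts are $(0,0,0,2)$, but not when they are $(0,1,0,2)$. The cycle does not concern the non-atomic model of Meir (2015), where the tie-breaking order is itself uncertain.

## References

Conitzer, V., Walsh, T., Xia, L., 2011. Dominating manipulations in voting with partial information. In: AAAI'11, pp. 638–643.

Kavner, J., Meir, R., Rossi, F., Xia, L., 2023. Convergence of multi-issue iterative voting under uncertainty. arXiv:2301.08873.

Lev, O., Meir, R., Obraztsova, S., Polukarov, M., 2019. Heuristic voting as ordinal dominance strategies. In: AAAI'19. arXiv:1811.05529.

Meir, R., 2015. Plurality voting under uncertainty. In: AAAI'15. arXiv:1411.4949.

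Meir, R., Lev, O., Rosenschein, J. S., 2014. A local-dominance theory of voting equilibria. In: ACM-EC'14. arXiv:1404.4688.

Meir, R., Polukarov, M., Rosenschein, J. S., Jennings, N. R., 2010. Convergence to equilibria in plurality voting. In: AAAI'10.

Meir, R., Polukarov, M., Rosenschein, J. S., Jennings, N. R., 2016. Acyclic games and iterative voting. arXiv:1606.05837.

Reijngoud, A., Endriss, U., 2012. Voter response to iterated poll information. In: AAMAS'12, pp. 635–644.

Reyhani, R., Wilson, M. C., 2012. Best reply dynamics for scoring rules. In: ECAI'12.

Weigel, M., Berriaud, D., Wattenhofer, R., 2026. Trembling toward Duverger: Convergence and cycles in synchronous plurality dynamics. arXiv:2610.23330.
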